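# Label collapse in message-passing for modularity: a missing instability, and an example far above the detectability transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Moore find communities by running belief propagation (BP) on the modularity at an inverse temperature $\beta^*$. They argue from linear stability that this works down to the Kesten–Stigum bound for any number $q$ of groups. Their calculation omits the perturbations that change the sizes of the groups. We prove that for each $q\ge7$ the uninformative fixed point is unstable at $\beta^*$ on every graph of large enough mean degree. At large degree it is unstable over their whole range of temperatures $[\beta_R,\beta^*]$, even on graphs without communities, whenever the signal-to-noise ratio is below $(q-4)/2$. This constant is sharp on Ramanujan graphs.

We then follow the nonlinear dynamics on regular block models with $q\to\infty$ groups, degree about $q$, and signal-to-noise ratio about $q/\log^2q$. We use parallel updates, a self-consistent external field, and a very small random initial perturbation. With high probability, BP at $\beta^*$ permanently assigns almost all nodes to $O(\log^4q)$ labels, so its overlap with the true partition tends to zero.

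*Significance*: The null-model term of the modularity is what keeps one label from absorbing the others. We find when it becomes too weak to do so. We also give networks, with a signal polynomially above the detectability transition, on which the loss of labels is provably permanent for the schedule and initialization just described.

---

Partitions of high modularity exist even in random graphs. Zhang and Moore [1] therefore proposed to treat the modularity as a Hamiltonian and to estimate its Gibbs marginals by BP. The BP equations always have a *factorized* fixed point, at which every node is equally likely to carry each label. Convergence to any other fixed point is read as evidence of communities.

Their analysis of the stochastic block model (SBM) compares two instabilities of the factorized point. Perturbations aligned with the planted groups grow when $\beta>\beta_R$, and random perturbations grow when $\beta>\beta^*$. Between these values, BP should leave the factorized point on the SBM and return to it on an Erdős–Rényi graph. The interval is nonempty exactly above the Kesten–Stigum bound [2], and they conclude that the method reaches this bound for every $q$.

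There is a third kind of perturbation, which favors the same label at every node. It is set aside in [1] because the external field, which comes from the null model, opposes it. However, the attraction between neighbors scales like $e^\beta-1$, while the field scales only like $\beta$. With many groups, this difference decides the outcome.

We give a criterion for this instability that holds on every graph, and determine how much signal the argument of [1] needs at large degree. Linear instability does not say where an algorithm ends up. Our main result, Theorem 3, therefore follows one version of the algorithm on a regular block model for all time.

## I. Results

### A. The algorithm and its uniform mode

Let the graph have $n$ nodes, $m$ edges and degrees $d_i$. Put $w=e^\beta-1$ and $u_t^{j\to i}=\log(1+w\psi_t^{j\to i})$. One iteration computes new marginals and messages from

$$
\psi_t^i\propto\exp\Big(\sum_{j\in\partial i}u_t^{j\to i}-\beta d_i\theta_t\Big),\qquad
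\psi_t^{i\to j}\propto\psi_t^i\,e^{-u_t^{j\to i}},\qquad
\theta_t=\frac1{2m}\sum_id_i\psi_t^i. \tag{1}
$$

These are the equations of [1], with $\theta$ divided by $2m$. We update all messages in parallel and solve for $\theta$ using the new marginals, so the field reacts without delay. The solution is unique, since it minimizes the strictly convex function

$$
\sum_i\log\sum_t\exp\Big(\sum_{j\in\partial i}u_t^{j\to i}-\beta d_i\theta_t\Big)+\beta m|\theta|^2 .
$$

Each node is assigned its most likely label. Write $\lambda=w/(q+w)$, and let $B$ be the non-backtracking matrix [3].

**Theorem 1.** *Let $G$ be any graph with mean degree $\bar d>0$, let $\beta>0$, and put*

$$
\kappa=\lambda\Big(\frac{\bar d}{1+\beta\bar d/q}-1\Big).
$$

*Suppose that $\kappa>1$, or equivalently that*

$$
\frac{\lambda}{1+\lambda}>\frac1{\bar d}+\frac\beta q. \tag{2}
$$

*Then the linearization of (1) at the factorized point has a real eigenvalue at least $\kappa$, and this point is not a local minimum of the Bethe free energy.*

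*If $G$ is regular, then whether or not (2) holds, the eigenvalues of the linearization are $\kappa$ and those of $\lambda B$ on vectors with zero sum.*

The statement about the free energy does not depend on the update schedule.

### B. Results on the stochastic block model

Let $c$ be the mean excess degree and $\mu$ the eigenvalue of $B$ that carries the planted groups. The signal-to-noise ratio is $S=\mu^2/c$, and the Kesten–Stigum bound is $S=1$. The two inverse temperatures of [1] solve $\lambda\mu=1$ and $\lambda\sqrt c=1$:

$$
\beta_R=\log\Big(1+\frac q{\mu-1}\Big),\qquad \beta^*=\log\Big(1+\frac q{\sqrt c-1}\Big).
$$

**Theorem 2.** *Fix $q$ and $S>1$, put $\mu=\sqrt{Sc}$, and let $c$ be sufficiently large.*

*(a) If $S<(q-4)/2$, then (2) holds for every $\beta\in[\beta_R,\beta^*]$ on every graph of mean degree at least $c-1$. With high probability this includes the Erdős–Rényi graph $G(n,c/n)$.*

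*(b) If $S>(q-4)/2$, then for $\beta$ near $\beta_R$ the factorized point is linearly stable on every non-bipartite $(c+1)$-regular Ramanujan graph.*

Part (a) first applies at $q=7$. The instability at $\beta^*$ also occurs at small degree. With $\bar d=c$, condition (2) holds there for $q\ge23$ when $c=6$, for $q\ge12$ when $c=16$, and for $q\ge8$ when $c=100$. For each $c\ge3$ it holds for all large $q$.

### C. An example in which the labels collapse

Let $\Delta=\lfloor q/\log q\rfloor$. Call a graph *admissible* if it has $q$ groups of equal size and satisfies two conditions.

- Each node has $\Delta+1$ neighbors in its own group and one neighbor in every other group.
- On vectors that sum to zero over each group, the adjacency matrix has norm at most $\Delta/2$.

The degree is $d=q+\Delta$, and $c=d-1$. The planted eigenvalue solves $\mu^2-\Delta\mu+c=0$, so

$$
S=(1+o(1))\,q/\log^2q .
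$$

These communities are easy to find, since the top $q$ adjacency eigenvectors span exactly the indicators of the groups. Merging any two groups lowers the modularity, so the resolution limit [4] plays no role.

To construct an admissible graph, place on each group a $(\Delta+1)$-regular graph whose nontrivial eigenvalues are at most $\Delta/4$ in absolute value. A clique works. So does a random Cayley graph of $\mathbb Z_2^k$ with $\Delta+1<2^k\le\exp(q^{1/30})$, by Hoeffding's inequality. Then join each pair of groups by an independent uniform perfect matching. By the matrix Bernstein inequality [5], the matchings add $O(\sqrt{q\log n})$ to the norm with high probability.

**Theorem 3.** *Let $q\to\infty$, let $G$ be admissible, and let $\log^3n\le X\le q^{1/10}$. Draw $\log(1/\varepsilon)$ uniformly from $[X,2X]$, and start from the messages*

$$
\psi_t^{i\to j}\propto e^{\varepsilon\xi_{it}},
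$$

*where the $\xi_{it}$ are independent standard Gaussians. Run (1) with $q$ labels at $\beta=\beta^*$.*

*With probability $1-o(1)$, there is a set of at most $3\log^4q$ labels with the following property. Each group, with at most $q/\log q$ exceptions, has all its nodes assigned to one fixed label from this set at every iteration from $X$ on. In particular the overlap with the planted partition, maximized over permutations of the labels, is $o(1)$ at all these iterations.*

The theorem allows $n$ up to $\exp(q^{1/30})$, so the degree can be polylogarithmic in $n$.

### D. Comparison with earlier work

Schülke and Ricci-Tersenghi [6] observed numerically that modularity BP can use fewer groups than it is given, depending on the temperature. Weir et al. [7] studied how a resolution parameter changes its retrieval phase. The closest analytical precedent for Theorem 1 is the Potts spin glass, where Elderfield and Sherrington [8] found that disorder induces ferromagnetic order. Label propagation is also known empirically to let a few labels overrun a network [9].

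On the rigorous side, methods based on non-backtracking walks reach the Kesten–Stigum bound for every fixed $q$ [10, 11]. Bhamidi et al. [12] prove an overlap gap property for the modularity in the SBM, which concerns its landscape rather than BP trajectories.

Our proof of Theorem 1 uses the known relation between linearized BP and the Bethe Hessian [13, 14]. Regular block models are studied in [15, 16]. We know of no earlier derivation of the threshold $(q-4)/2$, and no earlier proof that modularity BP loses its labels from a random start.

## II. Discussion

Replacing the field $\beta d_i\theta_t$ by $\gamma\beta d_i\theta_t$ changes $\beta/q$ to $\gamma\beta/q$ in (2). The choice $\gamma=q\lambda/\beta$ makes (2) fail for all parameters. On regular graphs it changes no other eigenvalue, so it restores the linear picture of [1]. It is also the resolution parameter at which the modularity matches the block-model likelihood [17]. We do not prove that the corrected algorithm succeeds.

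In our example the uniform mode grows about twice as fast per iteration as the planted modes. Doubling $\Delta$ would make the two rates asymptotically equal. Within this family, the signal-to-noise ratio is therefore within a factor $4+o(1)$ of the largest at which the uniform mode leads.

Theorems 1 and 2 hold at bounded degree, but they are local statements. Theorem 3 is global, but it needs exact regularity, growing $q$, parallel updates with a self-consistent field, and a very small initial perturbation. We have not proved it for the sparse Poisson SBM or for sequential updates. It concerns a single run with the correct $q$, and recursive subdivision might later separate the merged groups.

## III. Methods

### A. The factorized solution and local stability

*Proof of Theorem 1.* Perturb the logarithms of the messages and marginals by $x_{i\to j}$ and $y_i$, times a fixed label vector with zero sum. To first order, (1) becomes

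$$
y_i=\lambda\sum_{j\in\partial i}x_{j\to i}-\frac{\beta d_i}{2mq}\sum_kd_ky_k,\qquad x'_{i\to j}=y_i-\lambda x_{j\to i}.
$$

Let $A$ be the adjacency matrix and $\mathbf d$ the vector of degrees. For $0\le r<1$ put

$$
H(r)=I+\frac{r^2\,\mathrm{diag}(\mathbf d)-rA}{1-r^2}+\frac{\beta}{2mq}\,\mathbf d\mathbf d^{\mathsf T}.
$$

Suppose $H(r)y=0$ with $y\ne0$ and $r>0$. Substitution shows that $x_{i\to j}=r(y_i-ry_j)/(\lambda(1-r^2))$ is an eigenvector with eigenvalue $\lambda/r$. It is nonzero, because $x=0$ would force $y=0$.

The matrix $H(0)$ is positive definite, whereas

$$
\frac1n\mathbf 1^{\mathsf T}H(r)\mathbf 1=1-\frac{\bar d\,r}{1+r}+\frac{\beta\bar d}q
$$

vanishes at $r=\lambda/\kappa<1$. Hence $H(r)$ is singular for some $r\in(0,\lambda/\kappa]$, which gives an eigenvalue at least $\kappa$.

For the free energy, give every edge the belief proportional to $(1+x_s)(1+x_t)e^{\beta\delta_{st}}$, where $\sum_tx_t=0$. Its marginals are $(1+y_t)/q$ with $y=(1+\lambda)x+O(|x|^2)$. To second order, the edge, node and field terms change $\beta$ times the total Bethe free energy by

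$$
\frac{m|y|^2}{q(1+\lambda)}-\frac{(2m-n)|y|^2}{2q}+\frac{\beta m|y|^2}{q^2}
=\frac{|y|^2}{2q}\,\mathbf 1^{\mathsf T}H(\lambda)\mathbf 1 .
$$

This is negative under (2).

On a regular graph, a constant $x$ is an eigenvector with eigenvalue $\kappa$. Vectors with zero sum form an invariant subspace, on which the field term vanishes and $x'=\lambda Bx$. ∎

*Proof of Theorem 2.* On $[\beta_R,\beta^*]$ we have $\lambda=(yc)^{-1/2}$ with $1\le y\le S$. Since $\beta=\log(1+q\lambda/(1-\lambda))$,

$$
\frac\lambda{1+\lambda}-\frac\beta q=\frac{q-4}{2yc}+O(c^{-3/2}).
$$

This proves (a). In case (b) it gives $\kappa<1$ at $y=S$, and $\kappa>-\lambda>-1$ always. On a non-bipartite Ramanujan graph, the Ihara–Bass formula [3] bounds the nontrivial eigenvalues of $B$ by $\sqrt c$. Finally, $\lambda\sqrt c=S^{-1/2}<1$ at $\beta_R$. ∎

### B. Following the nonlinear dynamics

The proof of Theorem 3 has four stages.

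1. The uniform mode outgrows all the others (Appendix B).
2. Three nonlinear iterations eliminate all but $O(\log^4q)$ labels (Appendix C).
3. The eliminated labels stay eliminated while the planted modes catch up (Appendix D).
4. The groups freeze onto the surviving labels (Appendix E).

**Notation.** Put $L=\log q$ and $\rho=\lambda\Delta$. Then

$$
w\sim\sqrt q,\qquad\beta\sim L/2,\qquad\lambda\sim q^{-1/2},\qquad\kappa\sim2\sqrt q/L,\qquad\rho/\kappa\to1/2 .
$$

Fix $0<\eta<1/100$. We prove the conclusion with probability $1-O(\eta)-o(1)$, which suffices since $\eta$ is arbitrary. The notation $\tilde O$ hides fixed powers of $L$.

Regard $\ell_t=\log\psi_t$ and $u_t=F(\ell_t)$, where $F(x)=\log(1+we^x)$, as vectors indexed by directed edges. A bar denotes the average over edges, and $\operatorname{osc}$ denotes the maximum minus the minimum. A prime on a BP quantity denotes its value after one more iteration. For two labels $t,p$ put $D_{tp}=\ell_t-\ell_p$. Then (1) gives

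$$
D'_{tp}=B(u_t-u_p)+\text{const}. \tag{3}
$$

**The initial noise.** Let $U_t=n^{-1/2}\sum_i\xi_{it}$, and name the labels so that $U_1>\dots>U_q$. With fresh independent standard Gaussians $\hat U_t$, define for each group $g$

$$
Z_{gt}=\sqrt{q/n}\,\sum_{i\in g}\xi_{it}+(\hat U_t-U_t)/\sqrt q .
$$

The $Z_{gt}$ are independent standard Gaussians, independent of $U$. The following events hold with probability $1-o(1)$.

- **(G1)** All $|U_t|$ and $|Z_{gt}|$ are at most $L$, and $\sum_i\xi_{it}^2\le2n$ for all $t$.
- **(G2)** $U_k-U_{2k}\ge1/L$ whenever $L^2\le k\le q/L$.
- **(G3)** $|\sum_{t\le k}Z_{gt}|\le L\sqrt k$ for all $g$ and $k$.
- **(G4)** For all $t\ne p$, every strip of width $q^{-\eta/10}$ in the plane contains at most $q^{1-\eta/10}$ of the points $(Z_{gt},Z_{gp})$.

Events (G1) and (G3) follow from union bounds. For (G2), the Gaussian upper quantiles at levels $1.2k/q$ and $1.8k/q$ differ by $\Omega(L^{-1/2})$. By Chernoff's bound, both lie between $U_{2k}$ and $U_k$ except with probability $e^{-\Omega(k)}$. For (G4), a strip of width $x$ has Gaussian measure at most $0.4x$. Strips have bounded VC dimension, so all empirical frequencies are accurate to within $q^{-1/3}$.

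**The initial amplitude.** The uniform and planted modes will have amplitudes

$$
r_s=\varepsilon n^{-1/2}\kappa^s,\qquad\alpha_s=\sqrt q\,(\rho/\kappa)^sr_s .
$$

Let $s_1$ be the first $s$ with $r_s\ge q^{-1/2+\eta}$, and put $r=r_{s_1}$. Then $L^2\le s_1=O(X/L)$, so $\alpha_{s_1}\le q^{-100}$. Define

$$
\sigma_1=\lambda r,\qquad\sigma_2=w\sigma_1/\beta,\qquad a_s=\sigma_2\,\alpha_{s_1+1}\,\Delta^{s-s_1-1}\quad(s\ge s_1+2).
$$

We assume that

$$
r\le q^{-\eta},\qquad\text{and no }a_s\text{ lies in }[q^{-\eta},q^\eta]. \tag{4}
$$

This fails with probability $O(\eta)+o(1)$. Indeed, condition on any value of $s_1$ other than its two extreme values. Then $\log r$ is uniform on an interval of length $\log\kappa\sim L/2$ that starts at $(\eta-\frac12)L$. Moreover $a_s$ is $r^2\Delta^s$ times a constant, and $\log\Delta\sim L$.

Let $s_2$ be the last $s$ with $a_s<q^{-\eta}$. Then $s_1+3\le s_2<X$ and $a_{s_2+1}>q^\eta$. The rest of the proof is deterministic.

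## Appendix A: Measuring variation across the network

The *type* of a directed edge is the ordered pair of groups that it joins. Let $P$ average a vector over each type, and define the seminorm

$$
\|v\|=\operatorname{osc}(Pv)+\|v-Pv\|_2 .
$$

Here $\|\cdot\|_2$ is the unnormalized Euclidean norm, so $\operatorname{osc}v\le2\|v\|$. We identify a node vector $y$ with the edge vector $(i\to j)\mapsto y_i$. In particular $Z_t$ denotes the node vector equal to $Z_{gt}$ on group $g$.

If $|\partial_tf|\le b_t$ on the box $\prod_t[\min v_t,\max v_t]$, then

$$
\|f(v_1,\dots,v_q)\|\le3\sum_tb_t\|v_t\| . \tag{5}
$$

To see this, bound the oscillation directly, and use $\|f(v)-Pf(v)\|_2\le\|f(v)-f(Pv)\|_2$. Apply (5) to $\ell_t=-\log\sum_pe^{-D_{tp}}$. When $N=\max_{t,p}\|D_{tp}\|\le1$, it gives

$$
\|\ell_t\|=O\Big(\sum_p\bar\psi_p\|D_{tp}\|\Big),\qquad\Big\|\ell_t-\sum_p\bar\psi_pD_{tp}\Big\|=O(N^2). \tag{6}
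$$

**Lemma 4.** *Let $0\le k\le\sqrt q$.*

*(a) For every $v$, $\|B^kv\|\le3L\Delta^k\|v\|$.*

*(b) If $Pv=0$, then $\|B^kv\|\le3L(2\Delta/3)^k\|v\|$.*

*(c) If $z$ is a node vector that is constant on groups, then $\|B^kz-\Delta^kz\|\le q^{-1/3}\Delta^k\|z\|$.*

*Proof.* Write $B=\mathcal A-R$, where $(\mathcal Av)_{i\to j}=\sum_{k\in\partial i}v_{k\to i}$ and $R$ reverses edges. Both operators commute with $P$, and $\|\mathcal Av\|\le d\|v\|$ and $\|Rv\|=\|v\|$. On node vectors $\mathcal A$ is the adjacency matrix. There $\|\mathcal Ay\|\le\Delta\|y\|$, with $\Delta/2$ in place of $\Delta$ if $Py=0$.

Put $\nu=2d/\Delta\sim2L$. Let $\|v\|_*$ be the infimum of $\|y\|+\nu\|v-y\|$ over node vectors $y$, so that $\|v\|\le\|v\|_*\le\nu\|v\|$. Since $\mathcal Av$ is a node vector,

$$
\|Bv\|_*\le\|\mathcal Av\|+\nu\|v\|\le(\Delta+\nu)\|y\|+(d+\nu)\|v-y\| .
$$

Thus $\|Bv\|_*\le(\Delta+\nu)\|v\|_*$, and (a) follows from $(1+\nu/\Delta)^k=1+o(1)$. If $Pv=0$, we may take $Py=0$. The factor then becomes $\Delta/2+\nu$, which proves (b). For (c), telescope using $\|(B-\Delta)z\|_*\le\nu\|z\|$. ∎

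## Appendix B: The linear stage

We show that for all labels $t,p$,

$$
\bar D_{tp}=r\big(U_t-U_p+\tilde O(q^{-\eta})\big)\quad\text{at time }s_1, \tag{7}
$$

$$
\|D_{tp}-\alpha_{s_1+1}(Z_t-Z_p)\|=\tilde O(q^{-\eta})\,\alpha_{s_1+1}\quad\text{at time }s_1+1. \tag{8}
$$

Let $\delta$ be the maximum of $|\ell_t+\log q|$ over labels and edges. Then $\delta\le\max|\bar D_{tp}|+2N$. If $\delta,N\le1$, the derivative of $F$ is $\lambda(1+O(\delta))$ on the relevant range. By (3), (5) and (6),

$$
D'_{tp}=\lambda B(D_{tp}+E)+\text{const},\qquad\|E\|=O(\delta N). \tag{9}
$$

Now suppose that $\sqrt q\,\delta\le1$. At each node, the sums $\sum_ju_t^{j\to i}$ differ between labels by $O(\sqrt q\,\delta)$. If $\theta'_t\ge\theta'_p$, some node weakly prefers $t$ to $p$. Hence $\beta d(\theta'_t-\theta'_p)=O(\sqrt q\,\delta)$ as well, and all new marginals equal $e^{O(\sqrt q\delta)}/q$. Expanding (1) to first order and averaging over edges, as in Theorem 1, gives

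$$
\bar D'_{tp}=\kappa\bar D_{tp}+\tilde O(q\delta^2). \tag{10}
$$

Put $s_0=\lceil20\log n\rceil<s_1$. Each iteration amplifies errors by at most a power of $q$. At time $s_0$ the trajectory is therefore within $\varepsilon^2e^{O(\log^2n)}$ of its linearization. This error is negligible, because $\varepsilon\le e^{-\log^3n}$. By (G1) and Lemma 4(b,c), at time $s_0$ we have

$$
\bar D_{tp}=r_{s_0}\big(U_t-U_p+O(1/q)\big),\qquad
\|D_{tp}-\alpha_{s_0}(Z_t-Z_p)\|=\tilde O(q^{-1/3})\,\alpha_{s_0}.
$$

Also $\alpha_s\le r_s$ for $s\ge s_0$.

Continue by induction. As long as the errors in these two approximations are at most $r_s$ and $\alpha_s$, we have $N=O(L\alpha_s)$ and $\delta=O(Lr_s)$. By (10), step $s<s_1$ adds $\tilde O(r_{s+1})$ to the first relative error. By (9) and Lemma 4(a), step $s\le s_1$ contributes $\tilde O(r_s)$ to the second relative error at all later times. Lemma 4(c) propagates the main term. Since $\sum_{s\le s_1}r_s=O(q^{-\eta})$, the induction closes and gives (7) and (8).

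## Appendix C: Three iterations that eliminate most labels

Suppose that $\omega=d\max_t\operatorname{osc}u_t\le1$. The exponent in (1) is then $d(\bar u_t-\beta\theta'_t)+O(\omega)$ at every node. Hence there is a number $\tau$ such that

$$
\bar u_t-\tau=\beta\theta'_t+\frac{\log\theta'_t+O(\omega)}d,\qquad
\psi'_t=e^{O(\omega)}\,\frac{\theta'_te^{-\bar u_t}}{\sum_p\theta'_pe^{-\bar u_p}} \tag{11}
$$

on every edge. Separating the cases $\theta'_t\ge1/q$ and $\theta'_t<1/q$ gives

$$
\theta'_t=(\bar u_t-\tau)_+/\beta+O(1/q). \tag{12}
$$

We also obtain an *exclusion rule*. Suppose that $k$ labels $p$ satisfy $\bar u_p\ge\bar u_t+x$, where $kx\ge2\beta$ and $dx\to\infty$. One of them has $\theta'_p\le1/k$. By (11), $\tau\ge\bar u_t+x/3$, and so $\theta'_t=O(e^{-dx/3})$.

**Lemma 5.** *Let $\frac12q^{-1+\eta}\le\sigma\le q^{-\eta}$, let $k=\lceil4\beta L/\sigma\rceil$, and let $-L\le V\le U_{2k}$. Suppose that $\omega\le1/q$ and*

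$$
\bar u_t=u_0+\sigma\big[(U_t-V)_++\tilde O(q^{-\eta})\big]
$$

*for a constant $u_0$. Then there is $W\ge U_{2k}$ such that*

$$
\psi'_t=\frac\sigma\beta\big[(U_t-W)_++\tilde O(q^{-\eta})\big].
$$

*Moreover, $\psi'_t\le\exp(-q^{\eta/2})$ for $t\ge2k$, and $U_t-W\ge1/L$ for $t\le q^{-\eta/2}/\sigma$.*

*Proof.* Define $W$ by $\tau=u_0+\sigma(W-V)$. By (G2), the exclusion rule applies to every $t\ge2k$ with $x=\sigma/(2L)$. This bounds these labels and gives $W\ge U_{2k}+1/(7L)$. The formula for $\psi'_t$ follows from (11) and (12), since $\bar u_t$ varies by only $\tilde O(\sigma)$ between labels.

Every $\theta'_t$ is $O(\sigma)$, so $\Omega(1/\sigma)$ labels have $\theta'_t\ge1/(2q)$. By (11), these labels satisfy $U_t\ge W-\tilde O(q^{-\eta})$. Two applications of (G2) give the last claim. ∎

In the following three iterations $\omega\le1/q$, because $\alpha_{s_1}\le q^{-100}$. Put $K=2\lceil L^4\rceil$.

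**First iteration.** By (7), Lemma 5 applies at time $s_1$ with $\sigma=\sigma_1$ and $V=-L$. Call the resulting threshold $W_1$.

At time $s_1+1$, we claim that $\sum_t\bar\psi_tZ_{gt}=\tilde O(q^{-\eta})$ for every $g$. Only $\tilde O(1/\sigma_1)$ labels contribute non-negligibly. The decreasing weights $(\sigma_1/\beta)(U_t-W_1)_+$ contribute $\tilde O(\sqrt{\sigma_1})$, by (G3) and summation by parts. The errors in the weights contribute $\tilde O(q^{-\eta})$. Therefore (6) and (8) give

$$
\|\ell_t-\alpha_{s_1+1}Z_t\|=\tilde O(q^{-\eta})\,\alpha_{s_1+1}. \tag{13}
$$

**Second iteration.** Now $w\psi_t=\tilde O(q^{-\eta})$, so

$$
\bar u_t=\sigma_2\big[(U_t-W_1)_++\tilde O(q^{-\eta})\big].
$$

Write the derivative of $F$ at $\bar\ell_t$ as $\sigma_2f_t$. Then $f_t=(U_t-W_1)_++\tilde O(q^{-\eta})$. Hence $f_t\le3L$ for all $t$, and $f_t\ge1/(2L)$ for $t\le K$. By (3), (5), (13) and Lemma 4, at time $s=s_1+2$,

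$$
\|D_{tp}-a_s(f_tZ_t-f_pZ_p)\|=\tilde O(q^{-\eta})\,a_s . \tag{14}
$$

Lemma 5 also applies to this iteration, with $\sigma=\sigma_2$ and $V=W_1$. Its hypothesis on $V$ holds because now $2k\le\sqrt q\le q^{-\eta/2}/\sigma_1$. Call the new threshold $W_2$.

**Third iteration.** Put $\Gamma=w\sigma_2/\beta\ge q^\eta/L^2$. At time $s_1+2$, every $t\le K$ satisfies

$$
\bar u_t=\log\Gamma+\log(U_t-W_2)+\tilde O(q^{-\eta}),\qquad 1/L\le U_t-W_2\le2L .
$$

The derivative of $F$ is $1-\tilde O(q^{-\eta})$ for these labels. The other labels have $\bar u_t\le\bar u_K+\tilde O(q^{-\eta})$.

By (G2), the exclusion rule applies to every $t\ge K$, with $k=K/2$ and $x=1/(3L^2)$. In particular $\tau\ge\bar u_K$. Consequently, at time $s_1+3$,

$$
\theta_t,\ \psi_t\le e^{-\sqrt q}\quad(t>K),\qquad\beta\max_t\theta_t=O(\log L). \tag{15}
$$

## Appendix D: Eliminated labels do not return

Let $\mathcal L_{s_1+2}=\{1,\dots,K\}$. For later times $s$, let $\mathcal L_s$ be the set of labels with $\bar u_t\ge\beta/2$ at time $s$. Define

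$$
\Phi(\theta)=\beta|\theta|^2-\sum_t\theta_t\log\theta_t .
$$

We prove the following by induction, for $s_1+3\le s\le s_2$.

1. Labels outside $\mathcal L_{s-1}$ have $\theta_t,\psi_t\le e^{-\sqrt q}$. Hence $\mathcal L_s\subseteq\mathcal L_{s-1}$.
2. $\Phi(\theta)=O(\log L)$. Hence $\max_t\theta_t=o(1)$.
3. Estimate (14) holds for $t,p\in\mathcal L_{s-1}$.
4. $M_s:=\max_t\|u_t\|=O(L^2a_s)$.

The first two statements hold initially by (15). By (14), the last two already hold at time $s_1+2$. Statement 4 shows that the iteration from $s$ to $s+1$ has $\omega=\tilde O(a_{s+1})$. Thus (11) applies whenever $s<s_2$.

*Statements 3 and 4.* Let $s\ge s_1+3$. For $t\in\mathcal L_s$, the derivative of $F$ is $1-e^{-u_t}=1-O(q^{-1/4})$. So for $t,p\in\mathcal L_s$,

$$
D'_{tp}=B(D_{tp}+E)+\text{const},\qquad\|E\|=\tilde O(q^{-1/4})\,a_s .
$$

At $s=s_1+2$ the same holds with $q^{-\eta}$ in place of $q^{-1/4}$. There are at most $q^{1/10}$ iterations. By Lemma 4, the relative errors sum to $\tilde O(q^{-\eta})$. This proves statement 3, and it also proves it at time $s_2+1$.

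Every difference satisfies the crude bound $\|D_{tp}\|=O(dM_{s-1})$. Labels outside $\mathcal L_{s-1}$ enter (6)'s first bound with weight at most $e^{-\sqrt q}$. For them the derivative of $F$ is at most $we^{-\sqrt q}$. Statement 4 therefore follows from statements 1 and 3, together with (5) and (6).

*Statement 1.* Apply (11) to the iteration that produced time $s$. It gives a number $C\le2$ such that

$$
\log\psi_t\ge\log\theta_t-\beta\theta_t-\log C-\tilde O(a_s). \tag{16}
$$

When $\theta_t\ge q^{-10}$, this is an equality up to $\tilde O(a_s+1/q)$.

The labels with $\theta_t\ge1/(2K)$ have total mass at least $1/3$. By statement 2, their number tends to infinity. By (16), each has $\bar u_t=(1-o(1))\beta$. In the next iteration one of them must have $\theta'_t=o(1)$, so $\tau=(1-o(1))\beta$. By (11), labels outside $\mathcal L_s$ then have $\theta'_t,\psi'_t\le e^{-\beta d/3}$.

*Statement 2.* Put $\zeta=q^{-1/4}+a_{s+1}$ and

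$$
\chi_t=\log\theta_t-\beta\theta_t-\beta\theta'_t+\log(w/C)-\tau .
$$

Since $u_t\ge\log(w\psi_t)$, equations (11) and (16) give $\chi_t\le\tilde O(\zeta)$ for all $t$.

If $\theta'_t\ge q^{-10}$, then $t\in\mathcal L_s$. Thus $w\psi_t=\Omega(q^{1/4})$ and $\theta_t\ge1/q$. All the inequalities just used are then equalities up to $\tilde O(\zeta)$, so $|\chi_t|=\tilde O(\zeta)$. For the other labels we use $|\chi_t|=O(\beta d)$. It follows that

$$
\sum_t(\theta'_t-\theta_t)\chi_t\ge-\tilde O(\zeta).
$$

Rearranging,

$$
\Phi(\theta')-\Phi(\theta)\le-\sum_t\theta'_t\log\frac{\theta'_t}{\theta_t}+\tilde O(\zeta)\le\tilde O(\zeta).
$$

These errors sum to $o(1)$ over $s<s_2$. This completes the induction.

## Appendix E: The groups freeze

Consider the iteration from $s_2$ to $s_2+1$. Since $\operatorname{osc}u_t=o(1)$, the exponent in (1) is $d(\bar u_t-\beta\theta'_t+o(1))$ at every node. As in Appendix D, some label has exponent $(1-o(1))\beta d$ everywhere.

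A label outside $\mathcal L_{s_2}$ therefore has marginals and messages at most $e^{-\beta d/3}$. A label with $\theta'_t>1/2$ would have equally small marginals, which is impossible. So every $\theta'_t$ is at most $1/2$.

For $t,p\in\mathcal L_{s_2}$, estimate (14) shows that on every edge leaving group $g$,

$$
D'_{tp}=a_{s_2+1}\big(f_tZ_{gt}-f_pZ_{gp}+b_{tp}+\tilde O(q^{-\eta})\big),
$$

where $b_{tp}$ does not depend on $g$. Call $g$ *good* if, for every pair of distinct labels in $\mathcal L_{s_2}$,

$$
|f_tZ_{gt}-f_pZ_{gp}+b_{tp}|\ge q^{-\eta/10}/(4L).
$$

Event (G4) holds for all strips at once, so it does not matter that $f_t$ and $b_{tp}$ depend on $Z$. The number $q_0$ of groups that are not good is at most $K^2q^{1-\eta/10}=o(\Delta)$.

In a good group, all these $|D'_{tp}|$ exceed $q^{\eta/2}$, and their signs are constant over the group. Each good group $g$ thus has a label $t(g)\le K$ such that

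$$
\text{all marginals and outgoing messages of }g\text{ give }t(g)\text{ probability at least }1-q^{-5}. \tag{17}
$$

The number $q_t$ of good groups with label $t$ is at most $q/2+1$.

Finally, we show that (17) persists, whatever messages the other groups send. If (17) holds, then at a node $i$ in a good group $g$,

$$
\sum_{j\in\partial i}u_t^{j\to i}=\beta q_t+\beta\Delta\,\mathbf 1[t=t(g)]+o(\beta\Delta).
$$

Let $\Theta$ be the compact convex set of probability vectors with $|q\theta_t-q_t|\le q_0+1$ for all $t$. Since $d=q+\Delta$, any trial field $\theta\in\Theta$ makes the exponent in (1) equal to

$$
\beta\Delta\big(\mathbf 1[t=t(g)]-\theta_t+o(1)\big).
$$

The label $t(g)$ wins by at least $\beta\Delta/3$, even after one incoming message is removed. Hence the resulting marginals and messages satisfy (17), and the average of the marginals lies in $\Theta$.

By Brouwer's theorem, $\Theta$ contains a self-consistent field. By uniqueness, it is the field used in (1). Thus (17) holds at every later iteration. Since $K\le3L^4$, $q_0\le q/L$ and $s_2<X$, this proves Theorem 3. ∎
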